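\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\wt}{\widetilde}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Tr}{Tr}

\title{Proxies Do Not Characterize the Distinguishability\\ of Quantum Product States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
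How well can a small circuit decide whether $k$ samples come from $X_0$ or from $X_1$? Marcussen, Putterman, and Vadhan (CCC 2025) showed that the answer is always a statistical distance. There are \emph{proxies} $\wt X_0,\wt X_1$, computationally indistinguishable from $X_0,X_1$, such that the best efficient advantage is $d_{\mathrm{TV}}(\wt X_0^{\otimes k},\wt X_1^{\otimes k})$, up to an arbitrarily small error and a polynomial change in circuit size.

We ask whether this is true of quantum states, and prove unconditionally that it is false for every $k\geq2$. We construct states $\rho_0,\rho_1$ such that, for all proxies that fool circuits of size $\poly(n)$, the $k$-copy trace distance exceeds by $1/\poly(n)$ the advantage of every circuit of size $2^{n/4}$. Circuits may use quantum advice. If EFI pairs exist, there is an efficiently preparable counterexample against polynomial-size circuits.

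We also show that the characterization does hold for each $k$ up to an absolute constant factor, and that a factor bounded away from one is unavoidable for black-box reductions whose cost is independent of the dimension. The counterexamples come from a gadget that turns the optimality of a two-copy measurement into commutation relations, which we use to run a commitment scheme inside the proxies.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose we hold $k$ copies of a quantum state that is either $\rho_0$ or $\rho_1$, and must decide which. Without computational limits, this problem is well understood:
\begin{enumerate}
\item The best advantage is $\dtr(\rho_0^{\otimes k},\rho_1^{\otimes k})$, where $\dtr(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ \cite{Hel69}.
\item This lies between $1-f^k$ and $\sqrt{1-f^{2k}}$, where $f=\|\sqrt{\rho_0}\sqrt{\rho_1}\|_1$ is the fidelity \cite{FvdG99}.
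\end{enumerate}
In cryptography the relevant quantity is instead $\adv_s(\rho_0^{\otimes k},\rho_1^{\otimes k})$, the best advantage of a circuit of size $s$. Call two states $\wt\rho_0,\wt\rho_1$ \emph{$(s,\eps)$-proxies} if $\adv_s(\rho_b,\wt\rho_b)\leq\eps$ for $b=0,1$. We allow circuits quantum advice, which is what the hybrid argument needs for arbitrary states. That argument shows that all $(s,\eps)$-proxies satisfy
\begin{equation}\label{eq:hybrid}
\adv_s(\rho_0^{\otimes k},\rho_1^{\otimes k})\leq\dtr(\wt\rho_0^{\otimes k},\wt\rho_1^{\otimes k})+2k\eps .
\end{equation}
This is a standard way to prove security: replace each sample by a proxy, and then argue statistically.

Marcussen, Putterman, and Vadhan \cite{MPV25} used multicalibration to prove that, for classical distributions, this method loses nothing. For all $s$ and $\eps$, there are $(s,\eps)$-proxies with
\begin{equation}\label{eq:mpv}
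\dtr(\wt\rho_0^{\otimes k},\wt\rho_1^{\otimes k})\leq\adv_{s'}(\rho_0^{\otimes k},\rho_1^{\otimes k})+2k\eps,
\qquad s'=s\cdot\poly(k/\eps).
\end{equation}
Dwork and Tankala \cite{DT25} improved the polynomial, and showed that $s'=s$ is possible if $s$ may depend on the distributions. Hu and Vadhan \cite{HV25} obtained related characterizations for a general family of entropies.

Inequality~\eqref{eq:mpv} makes sense verbatim for quantum states. If it held for them, efficient state discrimination would reduce to Helstrom's theory. In this work we show that it does not hold.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There are a constant $C$ and a polynomial $s(n)$ such that the following holds for all large $n$ and every $k\geq2$. There are states $\rho_0,\rho_1$ on $O(n^2)$ qubits such that all $(s(n),n^{-C}/k)$-proxies satisfy
\[
\dtr(\wt\rho_0^{\otimes k},\wt\rho_1^{\otimes k})\geq\adv_{2^{n/4}}(\rho_0^{\otimes k},\rho_1^{\otimes k})+n^{1-C}.
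\]
\end{theorem}

Here $2k\eps=2n^{-C}$. So \eqref{eq:mpv} fails already for two copies, even if $s'$ is exponential in a small power of $s/\eps$ and the proxies may depend on $k$. The theorem uses no assumption and no oracle.

The classical theorem also holds for an arbitrary family of tests. Its distinguisher only needs the values of $\poly(k/\eps)$ tests on the samples, however large the domain is \cite{MPV25,DT25}. In the corresponding \emph{black-box model} (Section~\ref{sec:prelim}), size means the number of calls to a given family of unitaries. There the gap is constant.

\begin{theorem}\label{thm:bb}
There are constants $s_0,c>0$ such that the following holds for all large $n$ and every $k\geq2$. In the black-box model for a family of four unitaries, there are states $\rho_0,\rho_1$ of dimension $2^{O(n)}$ such that all $(s_0,c/k)$-proxies satisfy
\[
\dtr(\wt\rho_0^{\otimes k},\wt\rho_1^{\otimes k})\geq\adv_{n/5}(\rho_0^{\otimes k},\rho_1^{\otimes k})+10c .
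\]
\end{theorem}

We complement these results by showing that no more than a constant factor is ever lost, even when the advantage is small.

\begin{theorem}\label{thm:pos}
In both models, for all states $\rho_0,\rho_1$, integers $s,k\geq1$ and $\eps\in(0,1)$, there are $(s,\eps)$-proxies with
\[
\dtr(\wt\rho_0^{\otimes k},\wt\rho_1^{\otimes k})\leq96\,\adv_{s'}(\rho_0^{\otimes k},\rho_1^{\otimes k})+\eps,
\qquad s'=s\cdot\poly(k/\eps).
\]
\end{theorem}

By Theorem~\ref{thm:bb}, the factor $96$ cannot be lowered to $1+c$ in the black-box model, for any $s'$ that depends only on $s,k,\eps$. Unlike those of \cite{MPV25}, the proxies in Theorem~\ref{thm:pos} depend on $k$.

The closest earlier negative result that we know is due to Chen, Chung, Lai, Vadhan, and Wu \cite{CCL17}, who refuted a quantum Dense Model Theorem. There only one of the two states may be replaced, and the counterexample is a pseudorandom pure state, which a circuit with quantum advice can recognize. In Theorem~\ref{thm:main} both states may be replaced, and the distinguisher has quantum advice. Computational divergences of quantum states, defined through efficient measurements, are developed in \cite{MRR25,YHK25}. Theorem~\ref{thm:main} shows that for the multi-copy trace distance, a definition through measurements and a definition through single-copy proxies are inequivalent.

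\subsection{Asymptotic Complexity Formulation}

An \emph{EFI pair} \cite{BCQ23} consists of two efficiently preparable ensembles of states that are statistically far apart but computationally indistinguishable, here against quantum advice.

\begin{corollary}\label{cor:asym}
There are ensembles $\rho_0,\rho_1$ and a polynomial $p$ with the following property. For all ensembles $\wt\rho_b$ that are computationally indistinguishable from $\rho_b$, every constant $c$, and all large $n$,
\[
\dtr(\wt\rho_0^{\otimes2},\wt\rho_1^{\otimes2})\geq\adv_{n^c}(\rho_0^{\otimes2},\rho_1^{\otimes2})+1/p(n).
\]
If EFI pairs exist, then $\rho_0,\rho_1$ can be taken to be efficiently preparable, and it suffices that the proxies fool circuits without quantum advice.
\end{corollary}

The proof is in the appendix.

\subsection{Technical Overview}

\subsubsection{From Two Copies to Commutators}
Let each state be classical most of the time, and otherwise proportional to an operator $g_b$. When one copy is classical and the other is not, the classical copy sets a prior. The two-copy distance therefore contains the terms $\|g_0-(1+u)g_1\|_1$, for values of $u$ that we choose.

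We arrange that an explicit reflection $R_u$ is almost the best efficient test for each $u$. If the proxies are no easier to distinguish than the real states, then $R_u$ is almost optimal for the proxies among \emph{all} tests. It must then almost commute with $\wt g_0-(1+u)\wt g_1$. Our $R_u$ is a fixed reflection, rotated by small angles that are rational functions of $u$ with three different poles. Five values of $u$ separate the poles. Each pole forces one mixture $(1-z)\wt\alpha+z\wt\beta$ of two blocks of the proxies to commute with a reflection $Q_z$ of our choice. The real states only need to \emph{appear} to satisfy these three relations.

\subsubsection{Hiding a Commutator}
Three such relations suffice to say that the state at one value of a clock register arises from the state at the previous value by erasing a bit. We use them to lay out a path. It starts at a commitment together with its opening, and erases the opening bit by bit. It then switches to a commitment to the opposite value, and restores an opening. Only the switch violates a relation, and the violation cannot be seen efficiently. However, the relations conserve the committed value, and small tests can verify both ends of the path. So no proxies satisfy them.

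The use of a clock and of perturbation theory is inspired by Hamiltonian complexity \cite{KKR06}. That quantum advice makes commitments unconditional is due to Qian \cite{Qia24} and to Morimae, Nehoran, and Yamakawa \cite{MNY24}; we prove the version that we need. For Theorem~\ref{thm:bb} we replace the path by a tree, whose expansion makes the violation constant.

\subsection{Organization of the paper}
Section~\ref{sec:gadget} constructs the gadget. Sections~\ref{sec:path} and~\ref{sec:tree} apply it to prove Theorems~\ref{thm:main} and~\ref{thm:bb}. Section~\ref{sec:pos}, which is independent of these, proves Theorem~\ref{thm:pos}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Distinguishability}

All spaces are finite-dimensional, $\|\cdot\|$ is the operator norm, and a \emph{reflection} is a Hermitian unitary.

\begin{definition}
In the \emph{circuit model}, a test of size $s$ applies at most $s$ arbitrary two-qubit gates to its input and an arbitrary advice state, and measures one qubit.

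In the \emph{black-box model}, a family of unitaries on a space $\cH$ is given. A sample consists of a copy of $\cH$ and $O(1)$ \emph{public} qubits. A test of size $s$ acts arbitrarily on the public qubits and its own workspace. It acts on copies of $\cH$ only through at most $s$ controlled applications of the given unitaries or their inverses.
\end{definition}

A test outputs $\pm1$, and we identify it with the Hermitian $T$ such that its expected output on $\rho$ is $\Tr T\rho$. For Hermitian $X$, let $\|X\|_{(s)}=\sup|\Tr TX|$ over tests of size $s$. Thus $\adv_s(\rho,\sigma)=\frac12\|\rho-\sigma\|_{(s)}$. In both models, $\|\cdot\|_{(s)}$ is a seminorm bounded by $\|\cdot\|_1$, and
\begin{equation}\label{eq:facts}
\|P\otimes X\|_{(s)}\leq\|P\|_1\|X\|_{(s)},\qquad
\|\langle\ell|X|\ell\rangle\|_{(s)}\leq\|X\|_{(s+O(1))}.
\end{equation}
Here $P$ is Hermitian, and $\ell$ is a basis state of $O(1)$ (public) qubits. For the first inequality, use the eigenvectors of $P$ as advice. For the second, output a fair coin unless those qubits read $\ell$.

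\subsection{Matrix Inequalities}

\begin{claim}\label{clm:commute}
If $M$ is Hermitian, $R$ is a reflection, and $\eta=\|M\|_1-\Tr RM$, then $\|[R,M]\|_1\leq6\sqrt{\eta\|M\|_1}$.
\end{claim}
\begin{proof}
Let $M_\pm$ be the positive and negative parts of $M$, and let $P_\pm=(I\pm R)/2$. Then $\eta=2\Tr P_-M_++2\Tr P_+M_-$. By Cauchy--Schwarz,
\[
\|P_+M_\pm P_-\|_1\leq\sqrt{\Tr(P_+M_\pm)\Tr(P_-M_\pm)}\leq\sqrt{\eta\|M\|_1/2}.
\]
Finally, $[R,M]=2(P_+MP_--P_-MP_+)$.
\end{proof}

\begin{theorem}[\cite{Tro12}]\label{thm:tropp}
For $d\times d$ Hermitian matrices $M_i$ and independent uniform signs $h_i$,
\[
\Pr\Big[\big\|\textstyle\sum_ih_iM_i\big\|\geq t\Big]\leq2d\exp\Big(-t^2\big/\big(2\big\|\textstyle\sum_iM_i^2\big\|\big)\Big).
\]
\end{theorem}

\section{From Hidden Commutators to Product States}\label{sec:gadget}

This section applies to both models. Fix a set $\cZ$ of three distinct numbers in $[0,1]$. Implied constants depend only on $\cZ$.

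\begin{definition}\label{def:obs}
Let $\alpha,\beta$ be states on $\cH$, and let $Q_z$, for $z\in\cZ$, be reflections whose controlled versions have size at most $s$. Write $F(z)=(1-z)\alpha+z\beta$. These form an \emph{$(s,S,\delta)$-obstruction} if:
\begin{enumerate}[label=(\alph*)]
\item $\alpha\leq2\beta$, $\beta\leq2\alpha$, and $Q_z\alpha Q_z\leq8\alpha$ for every $z\in\cZ$.
\item $\|i[Q_z,F(z)]\|_{(S)}\leq\delta^9$ for every $z\in\cZ$.
\item If $\wt\alpha,\wt\beta\geq0$ satisfy $\|\wt\alpha-\alpha\|_{(s)}\leq\delta$ and $\|\wt\beta-\beta\|_{(s)}\leq\delta$, then $\max_zr_z\geq\delta$, where
\[
r_z=\|[Q_z,\wt F(z)]\|_1,\qquad\wt F(z)=(1-z)\wt\alpha+z\wt\beta .
\]
\end{enumerate}
\end{definition}

\begin{theorem}[General version of Theorems~\ref{thm:main} and~\ref{thm:bb}]\label{thm:general}
Suppose there is an $(s,S,\delta)$-obstruction, where $\delta$ is at most a sufficiently small constant and $S\geq s^*$ for a suitable $s^*=s\cdot\poly(1/\delta)$. Then for every $k\geq2$ there are states $\rho_0,\rho_1$, on $\cH$ and six public qubits, such that all $(s^*,\delta^{54}/k)$-proxies satisfy
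\[
\dtr(\wt\rho_0^{\otimes k},\wt\rho_1^{\otimes k})\geq\adv_S(\rho_0^{\otimes k},\rho_1^{\otimes k})+\Omega(\delta^{53}).
\]
\end{theorem}

\paragraph{The gadget.}
We work on $\mathbb C^4\otimes\cH$, with the basis of $\mathbb C^4$ indexed by $\{*\}\cup\cZ$. Put $\gamma=\delta^3$, $c_z=\frac{1-z}{1+3z}$, $w_z=\frac4{1+15z}$ and $\Pi_z=(I+Q_z)/2$. Define
\begin{align*}
A&=\kb{*}{*}\otimes4\alpha+\sum_z\kb zz\otimes w_zF(z),&
K_z&=(\kb z*-\kb *z)\otimes\Pi_z,\\
B&=\kb{*}{*}\otimes\beta+\sum_z\kb zz\otimes4w_zF(z),&
E&=\sum_z[K_z,A-B].
\end{align*}
Each $K_z$ is anti-Hermitian, so $E$ is Hermitian. The gadget is the pair
\[
g_0=A+\gamma E,\qquad g_1=B+\gamma E .
\]
Let $\Gamma=(2\kb{*}{*}-I)\otimes I$. An operator is \emph{even} if it commutes with $\Gamma$, and \emph{odd} if it anticommutes with $\Gamma$. Thus $A,B$ are even and each $K_z$ is odd. For $u\in\cU=\{0,0.1,0.2,0.3,0.4\}$, define
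\begin{align*}
M_u&=g_0-(1+u)g_1,&K(u)&=-\sum_z\frac u{1+c_zu}K_z,\\
N_u&=A-(1+u)B,&R_u&=e^{\gamma K(u)}\,\Gamma\,e^{-\gamma K(u)}.
\end{align*}
Each $e^{\theta K_z}$ is a rotation of $\mathbb C^4$ controlled on $\Pi_z$, so it has size $O(s)$. By the Trotter formula, the reflection $R_u$ is within $\delta^9$ in norm of a test of size $s_1=s\cdot\poly(1/\delta)$. We take $s_1-s$ and $s^*-s_1$ to be at least a large constant, to absorb the uses of \eqref{eq:facts}.

Let $G_z=c_zA+(1-c_z)B$. Since $N_u=(1+c_zu)(A-B)-uG_z$ for each $z$,
\begin{equation}\label{eq:poles}
[K(u),N_u]=-u\sum_z[K_z,A-B]+\sum_z\frac{u^2}{1+c_zu}[K_z,G_z].
\end{equation}
This identity holds with arbitrary operators in place of $A$ and $B$.

\subsection{Efficient Tests on the Gadget}

\begin{lemma}\label{lem:real}
We have $g_0,g_1\geq0$ and $\Gamma M_0\geq0$. Moreover, $\|M_u\|_{(S)}\leq\Tr R_uM_u+O(\delta^9)$ for every $u\in\cU$.
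\end{lemma}
\begin{proof}
Let $a=I\otimes\alpha$. By (a), each of $A$, $B$ and $\Gamma N_u$ lies between two positive constant multiples of $a$. For $\Gamma N_u$, this is because its blocks are $4\alpha-(1+u)\beta\geq1.2\alpha$ and $(3+4u)w_zF(z)$. In particular, $\Gamma M_0=\Gamma N_0\geq0$.

Call $X$ \emph{dominated} if $X=a^{1/2}X'a^{1/2}$ with $\|X'\|=O(1)$. For Hermitian $X$, this is the same as $\pm X\leq O(1)\,a$. The inequality $Q_z\alpha Q_z\leq8\alpha$ gives $Q_z\alpha^{1/2}=\alpha^{1/2}Q'_z$ with $\|Q'_z\|\leq\sqrt8$. Hence $K_zX$ and $XK_z$ are dominated whenever $X$ is. So $E$ is dominated, and $g_b\geq0$ for small $\gamma$.

Fix $u$, and write $K=K(u)$ and $\overline M=N_u+\gamma[K,N_u]$. Taylor expansion in trace norm gives
\[
e^{-\gamma K}\overline Me^{\gamma K}=D+O(\gamma^3),\qquad D=N_u-\tfrac{\gamma^2}2[K,[K,N_u]].
\]
The double commutator is even and dominated. Thus $D$ is even and $\Gamma D\geq0$, so $\|D\|_1=\Tr\Gamma D$. It follows that
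\begin{equation}\label{eq:bar}
\|\overline M\|_1\leq\Tr R_u\overline M+O(\delta^9).
\end{equation}

Since $M_u=N_u-\gamma uE$, identity \eqref{eq:poles} gives $\overline M-M_u=\gamma\sum_z\frac{u^2}{1+c_zu}[K_z,G_z]$. By the choice of $c_z$ and $w_z$, the blocks $*$ and $z$ of $G_z$ both equal $\frac4{1+3z}F(z)$. Therefore
\[
[K_z,G_z]=\tfrac2{1+3z}(\kb z*-\kb *z)\otimes[Q_z,F(z)].
\]
By (b) and \eqref{eq:facts}, $\|\overline M-M_u\|_{(S)}=O(\delta^9)$. As $R_u$ is close to a test of size $s_1\leq S$, we also have $|\Tr R_u(\overline M-M_u)|=O(\delta^9)$. The lemma now follows from \eqref{eq:bar}.
\end{proof}

\subsection{Proxies for the Gadget}

\begin{lemma}\label{lem:proxy}
Let $\wt g_0,\wt g_1\geq0$ satisfy $\|\wt g_b-g_b\|_{(s_1)}=O(\delta^9)$, and let $\wt M_u=\wt g_0-(1+u)\wt g_1$. Then
\[
\sum_{u\in\cU}\|\wt M_u\|_1\geq\sum_{u\in\cU}\|M_u\|_{(S)}+\Omega(\delta^8).
\]
\end{lemma}
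\begin{proof}
The constant test shows that $\Tr\wt g_b=O(1)$. The five numbers $\|\wt M_u\|_1-\Tr R_u\wt M_u$ are nonnegative; let $\eta$ be the largest. We have $\Tr R_u\wt M_u=\Tr R_uM_u\pm O(\delta^9)$. So by Lemma~\ref{lem:real}, it suffices to prove that $\eta=\Omega(\delta^8)$. All error terms below are in trace norm.

By Claim~\ref{clm:commute}, the odd part of $e^{-\gamma K(u)}\wt M_ue^{\gamma K(u)}$ is $O(\sqrt\eta)$. Expanding to first order, and using that $K(u)$ is odd, we get
\[
\wt M_u^{\,\mathrm{odd}}-\gamma\big[K(u),\wt M_u^{\,\mathrm{even}}\big]=O(\sqrt\eta+\gamma^2).
\]
Let $\wt A,\wt B$ be the even parts of $\wt g_0,\wt g_1$, and let $\wt G_z=c_z\wt A+(1-c_z)\wt B$. Apply \eqref{eq:poles} to $\wt A,\wt B$. We obtain operators $X_0,X_1$, independent of $u$, such that
\begin{equation}\label{eq:five}
X_0+uX_1-\gamma\sum_z\frac{u^2}{1+c_zu}[K_z,\wt G_z]=O(\sqrt\eta+\gamma^2)\qquad\text{for all }u\in\cU .
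\end{equation}

The $c_z$ are distinct, so the five functions $1$, $u$ and $u^2/(1+c_zu)$ are linearly independent. After multiplication by $\prod_z(1+c_zu)$, they are polynomials of degree at most $4$. Their values on $\cU$ therefore form a fixed invertible $5\times5$ matrix. Solving \eqref{eq:five} gives
\[
\|[K_z,\wt G_z]\|_1=O(\sqrt\eta/\gamma+\gamma)\qquad\text{for each }z\in\cZ .
\]
The same bound then holds for $[K_z^2,\wt G_z]$, where $K_z^2=-(\kb{*}{*}+\kb zz)\otimes\Pi_z$.

Set $\wt\alpha=\frac14\langle*|\wt g_0|*\rangle$ and $\wt\beta=\langle*|\wt g_1|*\rangle$. The $(*,*)$ block of $[K_z^2,\wt G_z]$ is $-\frac2{1+3z}[Q_z,\wt F(z)]$. Since $E$ is odd, \eqref{eq:facts} shows that $\wt\alpha,\wt\beta$ satisfy the hypothesis of (c). Hence $\delta=O(\sqrt\eta/\gamma+\gamma)$, and so $\eta=\Omega(\gamma^2\delta^2)=\Omega(\delta^8)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

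\paragraph{Two copies.}
Add a label register with the eight values $\cU\cup\{\bot_0,\bot_1,\mathsf q\}$, and put $\mu=\delta^9$. We define states $\sigma_0,\sigma_1$ that are block diagonal in the label. The block $\mathsf q$ of $\sigma_b$ is $\mu g_b$. The other labels are \emph{classical}, meaning that the remaining registers hold a fixed state. A label $u\in\cU$ has probability $1/10$ under $\sigma_0$ and $(1+u)/10$ under $\sigma_1$. The rest of the mass of $\sigma_b$ is on $\bot_b$.

The operator $\sigma_0^{\otimes2}-\sigma_1^{\otimes2}$ is block diagonal in the pair of labels. Its blocks $(u,\mathsf q)$ and $(\mathsf q,u)$ are $\frac\mu{10}M_u$. Its block $(\mathsf q,\mathsf q)$ has trace norm $O(\mu^2)$. Every other block is positive or negative semidefinite; let $v$ be the sum of the absolute values of their traces. By \eqref{eq:facts},
\[
\|\sigma_0^{\otimes2}-\sigma_1^{\otimes2}\|_{(S)}\leq v+\frac\mu5\sum_u\|M_u\|_{(S)}+O(\delta^{18}).
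\]

Now let $\wt\sigma_0,\wt\sigma_1$ be $(s^*-O(1),O(\delta^{18}))$-proxies, and write their blocks $\mathsf q$ as $\mu\wt g_b$. Their label probabilities are correct up to $O(\delta^{18})$, and by \eqref{eq:facts}, Lemma~\ref{lem:proxy} applies to $\wt g_0,\wt g_1$. In each copy, measure the label, and discard the other registers if the label is classical. This does not increase the trace norm, so
\[
\|\wt\sigma_0^{\otimes2}-\wt\sigma_1^{\otimes2}\|_1\geq v+\frac\mu5\sum_u\|\wt M_u\|_1-O(\delta^{18}).
\]
Together with Lemma~\ref{lem:proxy}, the last two displays give
\begin{equation}\label{eq:two}
\dtr(\wt\sigma_0^{\otimes2},\wt\sigma_1^{\otimes2})\geq\adv_S(\sigma_0^{\otimes2},\sigma_1^{\otimes2})+\Omega(\delta^{17}).
\end{equation}

\paragraph{Any number of copies.}
Let $p=\delta^{18}/k$ and $\eps=\delta^{54}/k$. Add a flag qubit. The state $\rho_b$ is a flagged $\sigma_b$ with probability $p$, and otherwise a fixed unflagged state. Let $\pi_m$ be the probability that exactly $m$ of the $k$ copies are flagged. Then $\pi_1\leq kp$, $\pi_2=\Theta(\delta^{36})$ and $\sum_{m\geq3}\pi_m=O(\delta^{54})$. Thus
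\[
\adv_S(\rho_0^{\otimes k},\rho_1^{\otimes k})\leq\pi_1\dtr(\sigma_0,\sigma_1)+\pi_2\,\adv_S(\sigma_0^{\otimes2},\sigma_1^{\otimes2})+O(\delta^{54}).
\]
Any $(s^*,\eps)$-proxies are flagged with probability $p\pm\eps$. Conditioned on the flag, they are $(s^*-O(1),O(\eps/p))$-proxies $\wt\sigma_b$ for $\sigma_b$, where $\eps/p=\delta^{36}$. Measuring the flags and discarding the unflagged copies gives
\[
\dtr(\wt\rho_0^{\otimes k},\wt\rho_1^{\otimes k})\geq\pi_1\dtr(\wt\sigma_0,\wt\sigma_1)+\pi_2\,\dtr(\wt\sigma_0^{\otimes2},\wt\sigma_1^{\otimes2})-O(k\eps).
\]
Since $\Gamma M_0\geq0$, a test of size $O(1)$ attains $\dtr(\sigma_0,\sigma_1)$. Hence $\pi_1\dtr(\wt\sigma_0,\wt\sigma_1)\geq\pi_1\dtr(\sigma_0,\sigma_1)-O(k\eps)$. By \eqref{eq:two}, the gap is at least $\Omega(\pi_2\delta^{17})-O(\delta^{54})=\Omega(\delta^{53})$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:path}

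\begin{theorem}\label{thm:path}
In the circuit model with $\cZ=\{0,\frac12,1\}$, for all large $n$ there is a $(\poly(n),2^{n/4},n^{-3})$-obstruction on $O(n^2)$ qubits.
\end{theorem}

Theorem~\ref{thm:main} follows from this and Theorem~\ref{thm:general}, with $C=162$. We have not tried to optimize the exponent.

\subsection{A Hidden Observable}

\begin{lemma}\label{lem:hide}
Let $S=2^{n/4}$ with $n$ large. There is a balanced function $h:\{0,1\}^n\to\{\pm1\}$ such that $Y=\sum_xh(x)\kb xx$ satisfies $\|Y\|_{(S)}\leq2^{3n/4}$.
\end{lemma}
\begin{proof}
Choose the signs $h(0x')$ independently and uniformly, and set $h(1x')=-h(0x')$. Fix the gates of a test. It involves at most $2S+1$ advice qubits. Let $T_x$ be the observable that it measures on the advice when the input is $|x\rangle$. For every advice state,
\[
|\Tr TY|\leq\Big\|\sum_{x'}h(0x')(T_{0x'}-T_{1x'})\Big\| .
\]
By Theorem~\ref{thm:tropp}, the right side exceeds $2^{3n/4-1}$ with probability at most $2^{2S+2}\exp(-2^{n/2-4})$. Rounding all gates to accuracy $2^{-n}$ leaves $2^{O(Sn)}$ circuits, and changes $\Tr TY$ by at most $2S$. A union bound completes the proof.
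\end{proof}

Let $\phi_\pm$ be the density matrix of the uniform superposition over $h^{-1}(\pm1)$. Then $\pm Y\geq2\phi_\pm-I$. Let $\psi_\pm=\frac58\phi_\pm+\frac38\phi_\mp$.

\subsection{Erasing the Opening}

Let $L=n^2$. Draw a uniform key $\kappa\in\{0,1\}^n$. Let $y\in\{0,1\}^L$ contain $n$ noisy copies of each key bit, each independently correct with probability $2/3$. Let $Z^\kappa|x\rangle=(-1)^{\kappa\cdot x}|x\rangle$, and let $V_j$ flip the $j$th bit of $y$. Define
\[
\omega_0^\pm=\mathbb E_{\kappa,y}\big[Z^\kappa\psi_\pm Z^\kappa\otimes\kb yy\big],\qquad
\omega_j^\pm=\tfrac12\big(\omega_{j-1}^\pm+V_j\omega_{j-1}^\pm V_j\big).
\]
In $\omega_j^\pm$, the first $j$ bits of $y$ have been replaced by uniform bits. In particular,
\begin{equation}\label{eq:end}
\omega_L^\pm=\frac{I\pm Y/4}{2^n}\otimes\frac I{2^L}.
\end{equation}

Add a clock with $4L$ values, called \emph{stations}: $(\pm,j,\mathrm{in})$ and $(\pm,j,\mathrm{out})$ for $j\in[L]$. Set $\alpha=\frac1{4L}\sum_v\kb vv\otimes\alpha_v$ and $\beta=\frac1{4L}\sum_v\kb vv\otimes\beta_v$. Writing $\omega=\omega_{j-1}^\pm$ and $\omega'=V_j\omega V_j$, the blocks are
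\[
\begin{array}{c|cc}
v&\alpha_v&\beta_v\\\hline
(\pm,j,\mathrm{in})&\omega&\frac14\omega+\frac34\omega'\\[3pt]
(\pm,j,\mathrm{out})&\frac12\omega+\frac12\omega'&\frac34\omega+\frac14\omega'
\end{array}
\]
The three reflections act as follows, and as the identity on all other clock values.
\begin{itemize}
\item $Q_{1/2}$ swaps $(\pm,j,\mathrm{in})$ with $(\pm,j,\mathrm{out})$.
\item $Q_1$ makes the same swap and also applies $V_j$.
\item $Q_0$ swaps $(\pm,j,\mathrm{out})$ with $(\pm,j+1,\mathrm{in})$ for $j<L$, and swaps $(+,L,\mathrm{out})$ with $(-,L,\mathrm{out})$.
\end{itemize}
They have size $\poly(n)$. The swaps arrange the stations in a path from $v_+=(+,1,\mathrm{in})$ to $v_-=(-,1,\mathrm{in})$.

\subsection{Proof of Theorem~\ref{thm:path}}

\paragraph{Part (a).}
Given $\kappa$, flipping a bit of $y$ changes its probability by a factor of at most $2$. So $\omega'\leq2\omega$ and $\omega\leq2\omega'$. It follows that any convex combination of $\omega,\omega'$ is at most twice any other. Also $\omega_L^\pm\leq\frac53\omega_L^\mp$ by \eqref{eq:end}. These facts give (a) block by block.

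\paragraph{Part (b).}
In both rows of the table, $\alpha_v+\beta_v=\frac54\omega+\frac34\omega'$. Hence $[Q_{1/2},F(\frac12)]=0$. Conjugation by $V_j$ exchanges the two values of $\beta_v$, so $[Q_1,F(1)]=0$. Stations swapped by $Q_0$ have the same $\alpha_v$, except for the middle pair. By \eqref{eq:end}, $i[Q_0,F(0)]$ is therefore the tensor product of $Y/2^n$ with a Hermitian operator of trace norm at most $1$. By \eqref{eq:facts} and Lemma~\ref{lem:hide}, $\|i[Q_0,F(0)]\|_{(S)}\leq2^{-n/4}\leq\delta^9$.

\paragraph{Part (c).}
Let $\wt\alpha,\wt\beta$ be as in Definition~\ref{def:obs}, and let $m_v(z)=\Tr[(\kb vv\otimes Y)\wt F(z)]$.

We first show that $m_v(0)$ is nearly conserved along the path. Each $V_j$ commutes with $Y$. So if $Q_z$ swaps $v$ and $v'$, it conjugates $\kb vv\otimes Y$ to $\kb{v'}{v'}\otimes Y$. Take one station $v$ from each swapped pair, and pair $\wt F(z)-Q_z\wt F(z)Q_z$ with the contraction $\sum_v\pm\kb vv\otimes Y$. A suitable choice of signs gives
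\[
\sum_{\{v,v'\}\text{ swapped by }Q_z}|m_v(z)-m_{v'}(z)|\leq r_z .
\]
Each edge of the path is swapped either by $Q_0$, or by both $Q_{1/2}$ and $Q_1$. Since $m_v(0)=2m_v(\frac12)-m_v(1)$,
\begin{equation}\label{eq:conserve}
m_{v_+}(0)-m_{v_-}(0)\leq r_0+2r_{1/2}+r_1 .
\end{equation}

Next we verify the two ends. Project the clock onto $v_\pm$, estimate $\kappa$ from $y$ by majority votes, and undo $Z^\kappa$ using this estimate. Let $\tau_\pm$ be the unnormalized state of the $x$ register that results from $\wt\alpha$. The correction commutes with $Y$, so $m_{v_\pm}(0)=\Tr Y\tau_\pm$.

Both $\Tr\tau_\pm$ and $\Tr\phi_\pm\tau_\pm$ are values on $\wt\alpha$ of tests of size $\poly(n)$. The second uses a swap test, with $\phi_\pm$ as advice. On $\alpha$, the estimate of $\kappa$ is wrong with probability at most $ne^{-n/18}$, so these tests have the values $\frac1{4L}$ and $\frac{5/8\pm o(1)}{4L}$. As $\delta=o(1/L)$,
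\[
\pm m_{v_\pm}(0)\geq2\Tr\phi_\pm\tau_\pm-\Tr\tau_\pm\geq\frac{1/4-o(1)}{4L}.
\]
With \eqref{eq:conserve}, this gives $\max_zr_z\geq1/(36n^2)\geq\delta$. \qed

\section{A Constant Gap: Proof of Theorem~\ref{thm:bb}}\label{sec:tree}

Let $\cZ=\{\frac13,\frac12,\frac23\}$, and let $\delta$ be a sufficiently small constant. We construct an $(O(1),n/5,\delta)$-obstruction for all large $n$. Theorem~\ref{thm:general} then gives Theorem~\ref{thm:bb}, with $c=\delta^{54}$.

Consider the ball of radius $n$ in the Cayley tree of $\mathbb Z_2*\mathbb Z_2*\mathbb Z_2$, with the generators indexed by $\cZ$. Its vertices form the basis of $\cH$. Let $Q_z$ move a vertex along its edge of color $z$, and fix it if it has no such edge. The black-box family consists of the three $Q_z$ and the reflection $\Lambda$ that negates the leaves. Let $\alpha=\beta$ be diagonal, with weights proportional to $8^{-\mathrm{depth}(x)}$. Then (a) holds, and the mass at depth $d$ or more is $O(4^{-d})$.

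For (b), a test $T$ of size $n/5$ is a linear combination of words $w$ of length at most $2n/5$ in the four reflections. Let $x$ have depth at most $n/2$. Starting from $x$, neither $wQ_z$ nor $Q_zw$ reaches a leaf. So each of them fixes $x$ exactly when it is the identity of the group after deleting $\Lambda$, and otherwise moves $x$ to another vertex. The two words are conjugate, so $\langle x|[T,Q_z]|x\rangle=0$. Thus $|\Tr T[Q_z,\alpha]|=|\Tr[T,Q_z]\alpha|=O(2^{-n})$.

For (c), let $a_x,b_x\geq0$ be the diagonal entries of $\wt\alpha,\wt\beta$, and let $f_x(z)=(1-z)a_x+zb_x$. Since $\frac13+\frac12-\frac23=\frac16$, every non-leaf $x$ satisfies
\[
\sum_{z\text{ leading to a child}}f_x(z)\;-\sum_{z\text{ leading to the parent}}f_x(z)\;\geq\;\frac{a_x+b_x}6 .
\]
Sum this over all non-leaves. The edges $xx'$ of color $z$ satisfy $\sum|f_x(z)-f_{x'}(z)|\leq r_z$. So the left side is at most $\sum_zr_z+\ell$, where $\ell$ is the mass of $\wt\alpha+\wt\beta$ on the leaves. Tests with at most one call show that $\ell=O(\delta+4^{-n})$, and that the total mass is $2\pm O(\delta)$. Hence $\sum_zr_z\geq\frac13-O(\delta+4^{-n})\geq3\delta$. \qed

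\section{Proxies up to a Constant Factor: Proof of Theorem~\ref{thm:pos}}\label{sec:pos}

The function $\varphi(x)=x/(1+x)$ is operator monotone and operator concave on $(-1,\infty)$, and its inverse $x/(1-x)$ is operator monotone on $(-\infty,1)$. For $|x|\leq\frac12$ we have $x-2x^2\leq\varphi(x)\leq x-\frac23x^2$. For $\lambda\in[\eps/8,1/2]$ and Hermitian $H$, define
\[
V(H;\sigma_0,\sigma_1)=\Tr\sigma_0\varphi(H)+\Tr\sigma_1\varphi(-H),\qquad
D_\lambda(\sigma_0,\sigma_1)=\max_{\|H\|\leq\lambda}V(H;\sigma_0,\sigma_1)\in[0,1].
\]
This is a truncation of Alberti's variational formula for the fidelity \cite{Alb83}. We prove three lemmas, in which ``efficient'' has the meaning given in Section~\ref{sec:eff}.

\begin{lemma}\label{lem:minimax}
There are $(s,\eps)$-proxies and an efficient $H$ with $\|H\|\leq\lambda$ such that $D_\lambda(\wt\rho_0,\wt\rho_1)\leq V(H;\rho_0,\rho_1)+\lambda^2/k$.
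\end{lemma}

\begin{lemma}\label{lem:dist}
If $H$ is efficient, $\|H\|\leq\lambda$, and $V(H;\rho_0,\rho_1)\geq\lambda^2/k$, then $\adv_{s'}(\rho_0^{\otimes k},\rho_1^{\otimes k})\geq\lambda/12$. Here $s'=s\cdot\poly(k/\eps)$ does not depend on $\lambda$.
\end{lemma}

\begin{lemma}\label{lem:stat}
If $D_\lambda(\sigma_0,\sigma_1)\leq2\lambda^2/k$, then $\dtr(\sigma_0^{\otimes k},\sigma_1^{\otimes k})\leq8\lambda$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Let $\lambda=12\,\adv_{s'}(\rho_0^{\otimes k},\rho_1^{\otimes k})+\eps/8$. We need proxies at $k$-copy distance at most $8\lambda$. If $\lambda>1/2$, take $\wt\rho_b=\rho_b$. Otherwise, apply Lemma~\ref{lem:minimax}. Lemma~\ref{lem:dist} forces $V(H;\rho_0,\rho_1)<\lambda^2/k$, so Lemma~\ref{lem:stat} applies to the proxies.
\end{proof}

\subsection{Efficient Operators}\label{sec:eff}

We use block encodings \cite{GSLW19} with advice, and the exponentiation method of \cite{LMR14}. A \emph{block of size $t$} is a convex combination of operators $\langle a|U|a\rangle$, where $U$ is a unitary circuit of size $t$ and $|a\rangle$ is an advice state. An operator is \emph{efficient} if, for every $\eta\in(0,1)$, it is within $\eta$ in norm of $p$ times a block of size $sp$, for some $p\leq\poly(k/(\eps\eta))$. Each operation below increases the polynomial, and we nest only a constant number of them.

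\begin{claim}\label{clm:calc}
Convex combinations of tests of size $s$ are efficient. With all parameters bounded by $\poly(k/\eps)$, efficiency is preserved by:
\begin{enumerate}
\item products of two operators, and linear combinations;
\item tensoring with a matrix unit $\kb ij$ on a new register, and taking an entry $\langle i|\cdot|i\rangle$ on that register;
\item applying a bounded Lipschitz function to a Hermitian operator.
\end{enumerate}
Moreover, if $X$ is efficient and Hermitian, then $e^{itX}$ is within $\eta$ of a block of size $s\cdot\poly(k,1/\eps,1/\eta,|t|)$, with no scalar factor.
\end{claim}
\begin{proof}
After purifying its advice, a test is $\langle a|U^*ZU|a\rangle$, with $Z$ acting on the output qubit. Blocks multiply when given separate advice registers. A linear combination is a multiple of a convex combination, once phases are absorbed into the circuits. The unit $\kb ij$ is the block that swaps with the advice $|i\rangle$ and then flips advice bits to send $j$ to $i$. An entry is taken by moving the register into the advice.

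Suppose a Hermitian $X$ is close to $p$ times a block $X'$. Replacing each $U$ by $\kb01\otimes U+\kb10\otimes U^*$, with $|+\rangle$ in the advice, we may assume that each $U$ is a reflection. Then $e^{i\theta U}$ costs two controlled uses of $U$. It gives the block $\cos\theta+i\sin\theta\,X'=e^{i\theta X'}+O(\theta^2)$. With $\theta=tp/r$, the $r$th power of this block is within $O(t^2p^2/r)$ of $e^{itpX'}$. This proves the last statement. Item 3 follows by approximating the function with a Fej\'er sum.
\end{proof}

The next claim adapts the Schur complement recursion in Ando's theorem on the numerical radius \cite{And73}. For such interpolation problems in operator algebras, see \cite{Kav12}.

\begin{claim}\label{clm:riesz}
Let $L_1,L_2,U_1,U_2$ be efficient Hermitian contractions, and suppose that $L_1,L_2\leq G\leq U_1,U_2$ for some $G$. For any $\eta=1/\poly(k/\eps)\leq1$, there is an efficient $G'$ with $L_1,L_2\leq G'\leq U_1+2\eta,\,U_2+2\eta$.
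\end{claim}
\begin{proof}
Let $l=(L_1+L_2)/2$, $u=(U_1+U_2)/2$ and $d=u-l+\eta$. Let $o_i=(L_1-L_2)/2$ for odd $i$, and $o_i=(U_1-U_2)/2$ for even $i$. Let $J_i$ be the $i\times i$ block tridiagonal matrix with diagonal entries $d$ and off-diagonal entries $o_1,\dots,o_{i-1}$. The hypothesis says that
\[
\begin{pmatrix}G-l&o_1\\o_1&G-l\end{pmatrix}\geq0,\qquad
\begin{pmatrix}u-G&o_2\\o_2&u-G\end{pmatrix}\geq0 .
\]
Summing overlapping copies of these matrices shows that $J_i\geq\eta$. So the Schur complements $\Sigma_i=(\langle i|J_i^{-1}|i\rangle)^{-1}$ satisfy $\eta\leq\Sigma_i\leq3$ and $\Sigma_{i+1}=d-o_i\Sigma_i^{-1}o_i$. For $i=O(1/\eta)$ they are efficient, as each is defined by two inversions.

Expanding $(\Sigma_i\mp o_i)\Sigma_i^{-1}(\Sigma_i\mp o_i)\geq0$ shows that $E_i=(\Sigma_i-\Sigma_{i+1}+d)/2$ satisfies $E_i\geq\pm o_i$. Let $m=\lceil2/\eta\rceil$, and put
\[
G'=l+\frac1m\sum_{i\leq2m\text{ odd}}E_i\geq L_1,L_2,\qquad
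G''=u-\frac1m\sum_{i\leq2m\text{ even}}E_i\leq U_1,U_2 .
\]
The difference telescopes: $G'-G''=\eta+(\Sigma_1-\Sigma_{2m+1})/(2m)\leq2\eta$.
\end{proof}

\subsection{Constructing the Proxies}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Let $\nu$ be the minimum of $D_\lambda(\sigma_0,\sigma_1)+\eps^{-1}\sum_b\|\rho_b-\sigma_b\|_{(s)}$ over pairs of states. Taking $\sigma_b=\rho_b$ shows that $\nu\leq1$. So the minimizers are $(s,\eps)$-proxies with $D_\lambda\leq\nu$.

The function $V$ is concave in $H$ and linear in the states. By the minimax theorem, there are $G$ with $\|G\|\leq\lambda$, and $T_0,T_1$ in the closed convex hull of the tests and their negatives, such that
\[
\nu=\sum_b\big(e_b+\Tr\rho_bT_b/\eps\big),
\]
where $e_b$ is the least eigenvalue of $\varphi((-1)^bG)-T_b/\eps$. The operators $A_b=e_b+T_b/\eps$ are efficient. They satisfy $A_b\leq\varphi((-1)^bG)\leq\frac13$ and $\sum_b\Tr\rho_bA_b=\nu$. By operator monotonicity,
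\[
\varphi^{-1}(A_0),\,-\lambda\ \leq\ G\ \leq\ -\varphi^{-1}(A_1),\,\lambda .
\]
All four bounds are efficient contractions. Apply Claim~\ref{clm:riesz}, and let $H=G'/(1+2\eta/\lambda)$. Then $\|H\|\leq\lambda$ and $\|H-G'\|\leq2\eta$. Hence $A_b\leq\varphi((-1)^bH+4\eta)\leq\varphi((-1)^bH)+16\eta$, and $V(H;\rho_0,\rho_1)\geq\nu-32\eta$. Take $\eta=\lambda^2/(32k)$.
\end{proof}

\subsection{From One Copy to $k$ Copies}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
Let $X=H/\lambda$ and $v=\Tr(\rho_0+\rho_1)X^2$. The upper bound on $\varphi$ gives $\Tr(\rho_0-\rho_1)X\geq\frac{2\lambda}{3k}(1+kv)$. For $0\leq\theta\leq\theta_0=1/(2\sqrt{1+kv})$, let
\[
W=e^{i\arcsin(\theta X)}=\sqrt{1-\theta^2X^2}+i\theta X,\qquad z_b=\Tr\rho_bW .
\]
Then $|z_b|\geq1-\theta^2v\geq1-\frac1{4k}$. At $\theta=\theta_0$, the imaginary parts show that $|z_0-z_1|\geq\lambda/(3k)$. Decrease $\theta$ until equality holds.

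Now $\zeta=z_1/z_0-1$ satisfies $\lambda/3\leq k|\zeta|\leq1/4$. The binomial expansion gives $|(1+\zeta)^k-1|\geq\frac34k|\zeta|$. Since $|z_0|^k\geq\frac34$, we get $|z_0^k-z_1^k|\geq3\lambda/16$. So the Hadamard test of $W^{\otimes k}$, with a suitable phase, has advantage at least $3\lambda/32$. Replace $W$ by a block within $\lambda/(100k)$ of it, using Claim~\ref{clm:calc}, and fix the best term of the resulting convex combination. The advantage remains at least $\lambda/12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stat}]
Let $\Delta=\sigma_0-\sigma_1$. By the lower bound on $\varphi$, every Hermitian contraction $X$ satisfies
\begin{equation}\label{eq:huber}
\Tr\Delta X\leq2\lambda\big(1/k+\Tr(\sigma_0+\sigma_1)X^2\big).
\end{equation}
We use H\'ajek's projection \cite{Haj68}. Let $P$ project onto the positive part of $\sigma_0^{\otimes k}-\sigma_1^{\otimes k}$; it is invariant under permutations of the copies. For $t\in[0,1]$, let
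\[
\tau_t=t\sigma_0+(1-t)\sigma_1,\qquad p(t)=\Tr P\tau_t^{\otimes k},\qquad
X_t=\Tr_{2,\dots,k}\big[P(I\otimes\tau_t^{\otimes(k-1)})\big]-p(t).
\]
Then $\|X_t\|\leq1$, $\Tr\tau_tX_t=0$, and $p'(t)=k\Tr\Delta X_t$.

Consider the semi-inner product $\langle M,M'\rangle=\Tr\tau_t^{\otimes k}M^*M'$. The $k$ operators that apply $X_t$ to a single copy are orthogonal. Each has squared norm $\Tr\tau_tX_t^2$, and this is also its inner product with $P-p(t)$. Bessel's inequality gives $k\Tr\tau_tX_t^2\leq p(t)(1-p(t))\leq\frac14$.

Let $m=\min(t,1-t)$, so that $m(\sigma_0+\sigma_1)\leq\tau_t$. Applying \eqref{eq:huber} to $\sqrt m\,X_t$ gives $p'(t)\leq\frac52\lambda/\sqrt m$. Integrating, $p(1)-p(0)\leq5\sqrt2\,\lambda\leq8\lambda$.
\end{proof}

\section{Conclusion}

For classical samples, replacing each sample by a proxy is a complete method for bounding the advantage of efficient distinguishers. For quantum samples it is incomplete from two copies on, although it is always correct to within a constant factor. We leave two questions open. Our constant gap is proved only in the black-box model, and we do not know whether the inverse-polynomial gap in Theorem~\ref{thm:main} can be made constant. We also do not know whether a single pair of proxies can satisfy Theorem~\ref{thm:pos} for all $k$ at once.

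\appendix

\section{Proof of Corollary~\ref{cor:asym}}

The first statement is Theorem~\ref{thm:main} with $k=2$, since computationally indistinguishable ensembles are $(s(n),n^{-C}/2)$-proxies for all large $n$.

For the second, let $\xi_\pm$ be an EFI pair. By repetition, we may assume that $\dtr(\xi_+,\xi_-)\geq1-2^{-n}$. We make three changes in Section~\ref{sec:path}.
\begin{enumerate}
\item The states $\phi_\pm$ are the efficiently preparable purifications of $\xi_\pm$.
\item The operator $Y$ is the reflection that optimally distinguishes $\xi_+$ from $\xi_-$. Then $\pm Y\geq2\phi_\pm-I-2^{-\Omega(n)}$.
\item The operator $Z^\kappa$ is replaced by a uniformly random Pauli operator $P_\kappa$ on the purifying register, which commutes with $Y$. The string $y$ again holds $n$ noisy copies of each key bit, so $L=\poly(n)$.
\end{enumerate}
Now $\omega_L^\pm$ is $\frac58\xi_\pm+\frac38\xi_\mp$ tensored with a maximally mixed state. Parts (a) and (c) hold as before, with $\delta=1/(nL)$. Part (b) holds for every polynomial $S$ and all large $n$, because $\xi_+$ and $\xi_-$ are indistinguishable. The only quantum advice used against the proxies was $\phi_\pm$, which a circuit can now prepare.

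It remains to prepare $g_b/\Tr g_b$. The reflections $Q_z$ only permute the values of the clock and of $y$. Hence
\[
g_b=\sum_{c\in\{+,-\}}\sum_\kappa M^{c,\kappa}\otimes P_\kappa\phi_cP_\kappa ,
\]
where $M^{c,\kappa}$ is a real symmetric matrix on the remaining registers, with efficiently computable entries. The diagonal entries come from $A$ or $B$. They are proportional to an efficiently samplable distribution on triples $(c,\kappa,i)$, where $i$ indexes a row. Each row has $O(1)$ off-diagonal entries, which come from $\gamma E$. Each of these is at most $O(\gamma)$ times the diagonal entry of its row, because the comparisons in Part (a) hold for each fixed $(c,\kappa)$.

So sample $(c,\kappa,i)$, and write $M=M^{c,\kappa}$. For each $j\neq i$, with probability $|M_{ij}|/M_{ii}$ prepare $(|i\rangle+\mathrm{sign}(M_{ij})|j\rangle)/\sqrt2$. With the remaining probability prepare $|i\rangle$. Append $P_\kappa\phi_cP_\kappa$. This produces $g_b/\Tr g_b$ up to an exponentially small sampling error, which does not affect the conclusion. \qed

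\end{document}
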